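# Worst-Group Learning with Nonconvex Losses: The Optimal Sample Complexity for Every Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for the worst of $m$ groups or environments means minimizing the maximum of $m$ expected losses. For nonconvex losses, existing methods find an $\epsilon$-stationary point with about $\epsilon^{-6}$ stochastic oracle calls, or $\epsilon^{-5}$ when the samples are smooth. These exponents do not improve even for two groups, whereas $\epsilon^{-4}$ calls suffice for a single loss. We determine the complexity for every fixed $m\ge2$, up to logarithmic factors. It is $\epsilon^{-\max\{4,\,5-4/(m+1)\}}$ under bounded variance and $\epsilon^{-\max\{4,\,5-8/(m+1)\}}$ under mean-square smoothness. The exponent $4$ is therefore attainable for at most three groups in the first model and at most seven in the second. Our algorithm, Multiscale Offset Search (MOS), searches over the possible errors of its loss estimates instead of averaging those errors away. The matching lower bounds hold for all randomized algorithms.

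## 1. Introduction

A learned model often has to work under several data distributions. A classifier should be accurate on each demographic group (Sagawa et al., 2020), a federated model should serve each client (Mohri et al., 2019), and a controller should perform well in each of several simulators. In these problems the learner minimizes $\max_{i\le m}f_i(x)$. Each $f_i$ is an expected loss that is known only through samples, and it is usually nonconvex.

For a single loss, the cost of finding an $\epsilon$-stationary point is understood. It is of order $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-square smoothness (Davis & Drusvyatskiy, 2019; Arjevani et al., 2023). With several losses, the learner must also know which groups are currently worst. A descent step gains about $\epsilon^2$, so existing analyses keep the loss values accurate to $\epsilon^2$. One direct estimate of this accuracy already takes $\epsilon^{-4}$ samples.

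The resulting bounds are $\tilde O(\epsilon^{-6})$ under bounded variance (Rafique et al., 2022) and $O(\epsilon^{-5})$ with smooth samples (Tran-Dinh et al., 2020; Zhang & Xiao, 2022). Neither exponent depends on $m$. To our knowledge, the literature has no matching lower bound and no better algorithm for any fixed $m\ge2$.

In this paper, we close this gap. The table gives the exponent of $1/\epsilon$.

| Oracle | Earlier upper bound | Optimal exponent | $m=2,3$ | $m=4$ | $m=7$ | $m=15$ |
|---|---|---|---|---|---|---|
| Bounded variance | $6$ | $\max\{4,5-\frac4{m+1}\}$ | $4$ | $4.2$ | $4.5$ | $4.75$ |
| Mean-square smooth | $5$ | $\max\{4,5-\frac8{m+1}\}$ | $4$ | $4$ | $4$ | $4.5$ |

The upper bounds do not depend on the dimension of $x$, and the first allows nonsmooth weakly convex losses. The results also determine the complexity of stochastic convex-composite optimization in every fixed inner dimension.

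An error in the loss estimates shifts each $f_i$ by a constant. We call the vector of shifts the *offset*. Only $m-1$ of its degrees of freedom matter, so one can search over it. Our algorithm has two steps: (i) offset search and (ii) selection.

Step (i) tries a grid of corrections to a coarse estimate. If some correction gives a long descent, that descent also reduces the true objective, whether or not the correction was right. If every correction gets stuck, then so does the right one, and a stationary point has been visited. Step (ii) identifies that point using only logarithmically many accurate measurements.

The main difficulty is that the offset drifts as the iterate moves. Holding it fixed along every trial descent is too expensive, and short descents under a wrong correction need not be real progress. We handle both issues by a recursion over scales, in which longer descents are allowed more drift.

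The lower bound shows that the balance between measuring and searching cannot be improved. It uses a chain of about $1/\epsilon$ stages, each with an exit whose position in $\mathbb R^{m-1}$ is encoded in the loss values.

## 2. Related Work

**Stochastic composite optimization.** Zhang & Xiao (2022) minimize $h(\mathbb E\,g(x;\xi))$ for nonsmooth convex $h$ and smooth samples, and list the maximum of $m$ expectations as an application. In our normalization they use $O(\epsilon^{-5})$ function evaluations and $O(\epsilon^{-3})$ Jacobians. Tran-Dinh et al. (2020) obtain the same rates, and Wu & Grimmer (2024) give high-probability guarantees for related methods. For weakly convex inner functions, Hu et al. (2023) obtain $O(\epsilon^{-6})$. Chen et al. (2025) obtain $\tilde O(\epsilon^{-5})$ for a smoothed objective. Their guarantee transfers to the original objective for smooth inner functions under a rank condition on the Jacobian. We need no such condition, and we lower the total number of evaluations for every fixed inner dimension.

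**Nonconvex-concave minimax optimization.** Our problem is a minimax problem with an $(m-1)$-dimensional dual variable. General stochastic methods give $\tilde O(\epsilon^{-6})$ (Rafique et al., 2022; Zhang, Aybat & Gürbüzbalaban, 2022). They do not benefit from a small dual dimension.

**Lower bounds.** Wu, Gu & Yang (2026) prove stochastic nonconvex-concave lower bounds using dual chains whose length grows with $1/\epsilon$. Song & Xu (2026) consider methods with variance reduction, and Zhang, Wu & Yang (2026) treat the strongly concave case. These results concern general minimax classes, whereas our dual variable has fixed dimension and enters linearly. We take the chain of hidden coordinates from Carmon et al. (2020), and the smooth gating and Bernoulli masking from Arjevani et al. (2023). The new ingredient is the exit hidden in the loss values, which produces the dependence on $m$.

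## 3. Preliminaries and Problem Formulation

Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ may depend on $m$ only.

### 3.1 The Worst-Group Objective

Let $f=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$, and let $\Delta_m$ be the probability simplex. Given a known proper closed convex function $\phi:\Delta_m\to\mathbb R\cup\{+\infty\}$, define

$$
H(u)=\max_{w\in\Delta_m}\{\langle w,u\rangle-\phi(w)\},\qquad F(x)=H(f(x)).
$$

The choice $\phi=0$ gives $F=\max_if_i$. Other choices give conditional value at risk or divergence-penalized objectives over the groups. The function $H$ is nondecreasing and satisfies $H(u+a\mathbf 1)=H(u)+a$, so it is 1-Lipschitz in the sup norm.

We minimize $F$ over a known closed convex set $X$. The starting point $x_0\in X$ satisfies $F(x_0)-\inf_XF\le1$. Each $f_i$ is 1-weakly convex, meaning that $f_i+\frac12\|\cdot\|^2$ is convex. Then $F$ is 1-weakly convex as well.

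### 3.2 Stochastic Oracles

A query consists of a point $x$ and a random seed $\xi$. It returns $V(x,\xi)\in\mathbb R^m$ and $G(x,\xi)\in\mathbb R^{m\times d}$. We index the two oracle models by $\beta\in\{1,2\}$.

**Assumption 3.1 (bounded variance, $\beta=1$).** For every $x$, $\mathbb EV(x,\xi)=f(x)$, row $i$ of $\mathbb EG(x,\xi)$ belongs to $\partial f_i(x)$, and

$$
\mathbb E\|V(x,\xi)-f(x)\|^2\le1,\qquad \mathbb E\|G(x,\xi)\|_F^2\le1 .
$$

**Assumption 3.2 (mean-square smoothness, $\beta=2$).** Assumption 3.1 holds, $f$ is differentiable, and $\mathbb E\|G(x,\xi)-G(y,\xi)\|_F^2\le\|x-y\|^2$ for all $x,y$.

Other values of these constants reduce to this case by rescaling $f$ and $\phi$.

### 3.3 Problem Formulation

Let $I_X$ be the convex indicator of $X$. A point $x\in X$ is **$\epsilon$-stationary** if some $\hat x\in X$ satisfies

$$
\|x-\hat x\|\le\epsilon,\qquad \operatorname{dist}\big(0,\partial(F+I_X)(\hat x)\big)\le\epsilon. \tag{1}
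$$

This follows from the usual condition on the gradient of the Moreau envelope:

$$
2\|x-\hat x\|\le\epsilon\quad\text{for}\quad \hat x=\arg\min_{y\in X}\{F(y)+\|y-x\|^2\}. \tag{2}
$$

We prove the upper bounds for (2) and the lower bounds for (1), so both hold for either criterion. For smooth $f$, (2) is equivalent up to constants to the prox-linear criterion of Zhang & Xiao (2022); see Drusvyatskiy & Paquette (2019).

An algorithm may be adaptive and randomized. Each query may use a fresh independent seed or any earlier one. Let $N_\beta(m,\epsilon)$ be the least number of queries with which some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$, on every instance of model $\beta$ in every dimension. Our goal is to determine $N_\beta(m,\epsilon)$ for fixed $m$ as $\epsilon\to0$.

## 4. Multiscale Offset Search

This section presents the algorithm and the main theorems. Section 5 implements the two subroutines.

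### 4.1 Algorithm Design

Assume $\epsilon\le1/2$ and $m\ge3$, and put $k=m-1$. If $m=2$, add $f_3\equiv0$ and set $\phi(w)=+\infty$ when $w_3>0$.

For $c\in\mathbb R^m$, define the shifted objective and a seminorm by

$$
F_c(x)=H(f(x)+c),\qquad [c]=\max_i|c_i-c_m|\le2\|c\| .
$$

A method that takes $u$ to be the value of $f(x)$, and then tracks changes in $f$ accurately, is minimizing $F_c$ with offset $c=u-f(x)$. The following lemma transfers progress between offsets.

**Lemma 4.1 (offset difference lemma).** *For all $x,y,c,c'$,*

$$
F_c(y)-F_c(x)\le F_{c'}(y)-F_{c'}(x)+2[c-c'] .
$$

The proof compares two worst-case values at the worst case of one of them, as in the robust performance difference lemmas of Li et al. (2022) and Sun et al. (2024). The error term does not depend on the distance from $x$ to $y$. A wrong offset is thus paid for once per descent, however long the descent is.

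A first idea is to try every correction on a grid of spacing $\epsilon^2$. Under bounded variance, however, tracking $f$ to accuracy $\epsilon^2$ over $q$ steps costs about $q^2\epsilon^{-2}$ samples, and this cost could recur at every grid point. We therefore search recursively, with the parameters

$$
\alpha=\frac{k+2}{2\beta}\in[1,k],\qquad L=\Big\lceil\frac{\log_2(1/\epsilon)}{\alpha}\Big\rceil,\qquad \rho=\frac{\epsilon^2}{64},\qquad r_0=\frac{\rho}{4L^3}.
$$

Each level $\ell=0,\dots,L$ uses the following quantities.

| Quantity | Role |
|---|---|
| $Q_\ell=2^{\alpha\ell}$ | target number of descent steps |
| $\tau_\ell=2^{\ell-1}/L^2$ | shortest descent accepted from the level below |
| $r_\ell=2^\ell(1-\frac{\ell}{2L})r_0$ | search radius |
| $s_\ell=2^\ell r_0/(16L)$ | allowed drift of the offset |
| $\lambda_\ell=(1-\frac{\ell}{2L})\,s_\ell/(2Q_\ell\epsilon)$ | allowed Jacobian error, for $\beta=2$ |

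They satisfy

$$
r_{\ell-1}=\tfrac12r_\ell+4s_\ell,\qquad 1\le Q_L\epsilon\le2^\alpha. \tag{3}
$$

**Step 1: Offset Search.** A call $\mathrm{Search}_\ell(x,u,J)$ receives a point $x$ and a guess $u$ for $f(x)$. When $\beta=2$, it also receives an estimate $J$ of $\nabla f(x)$. The *offset of the call* is $u-f(x)$. The call returns a point $y$ and the number $q$ of descent steps leading from $x$ to $y$. It is **stuck** if $q<Q_\ell$.

At level 0, LocalStep attempts one step within distance $\epsilon$ and returns $q\in\{0,1\}$. At higher levels, Transport carries the guess and the Jacobian estimate from $x$ to the current point. We call the recursive calls *children*.

**Algorithm 1:** $\mathrm{Search}_\ell(x,u,J)$

```
if ℓ = 0: return LocalStep(x, u, J)
y ← x;  q ← 0
for each v in {−r_ℓ/2, +r_ℓ/2}^k × {0}:
    repeat
        (u′, J′) ← Transport_ℓ(x, u, J; y)
        (y′, q′) ← Search_{ℓ−1}(y, u′ + v, J′)
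        if q′ ≥ τ_ℓ:  y ← y′;  q ← q + q′        (accept the child)
        if q ≥ Q_ℓ:   return (y, q)
    until q′ < Q_{ℓ−1}                           (the child is stuck)
return (y, q)
```

**Step 2: Selection.** A stuck call has one stuck child for each $v$. We measure their offsets, move to the child with the smallest one, and repeat down to level 0. All estimates use the robust mean estimator reviewed in Appendix A.

**Algorithm 2:** Multiscale Offset Search

```
x ← x_0
Step 1. Repeat at most ⌊64/ε⌋ + 1 times:
    estimate f(x) by u to accuracy s_L
    if β = 2: estimate ∇f(x) by J to accuracy λ_L
    (y, q) ← Search_L(x, u, J)
    if q < Q_L: select this call and go to Step 2
    x ← y
  If no call was stuck, output x and stop.
Step 2. For ℓ = L, ..., 1:
    for each stuck child of the selected call, with input (x′, u′):
        estimate f(x′) by û to accuracy s_ℓ/2
    select the stuck child with the smallest [u′ − û]
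Output the input point of the selected level-0 call.
```

### 4.2 Theoretical Results

Define

$$
e_\beta(m)=\max\Big\{4,\ 5-\frac{4\beta}{m+1}\Big\}.
$$

**Theorem 4.2 (upper bound).** *Fix $m\ge2$ and $\beta\in\{1,2\}$, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 2 returns a point satisfying (2). Its number of queries is*

$$
O\Big(\epsilon^{-e_\beta(m)}\,\log^{12}\tfrac1\epsilon\,\log\tfrac1{\epsilon\delta}\Big).
$$

The exponent has a simple interpretation. Measuring the offset to accuracy $K\epsilon^2$ costs $K^{-2}\epsilon^{-4}$ queries. Searching the remaining $K^{m-1}$ candidates costs $\epsilon^{2\beta-4}$ queries each. The two costs balance at $K=\epsilon^{-2\beta/(m+1)}$, and they are paid $O(1/\epsilon)$ times. Selection adds $\tilde O(\epsilon^{-4})$ queries. The next theorem shows that neither term can be reduced.

**Theorem 4.3 (lower bound).** *Fix $m\ge2$ and $\beta\in\{1,2\}$. There are $c_m,\epsilon_m>0$ such that*

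$$
N_\beta(m,\epsilon)\ge c_m\,\epsilon^{-e_\beta(m)}\qquad\text{for all }\epsilon\le\epsilon_m .
$$

*This holds already for $F=\max_if_i$ with 1-smooth $f_i$, for $X=\mathbb R^d$ with $d$ polynomial in $1/\epsilon$, and for oracles that return the values and gradients of sample losses. For $\beta=2$, every sample loss can be taken to be 1-Lipschitz and 1-smooth.*

Together, the theorems give $N_\beta(m,\epsilon)=\tilde\Theta(\epsilon^{-e_\beta(m)})$. In particular, smoothness of the expected losses alone does not improve the exponent. Smoothness of the samples improves it exactly when $m\ge4$.

**Corollary 4.4 (convex-composite problems).** *Fix $k\ge1$. Consider $F=g_0+h(g_1,\dots,g_k)$ on $X$ with initial gap at most 1. Suppose that $h$ is known, convex and 1-Lipschitz, that each $g_i$ is 1-smooth, and that $(g_0,\dots,g_k)$ has an oracle of model $\beta$. The query complexity of finding a point satisfying (1) is $\tilde\Theta(\epsilon^{-e_\beta(k+1)})$.*

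With $g_0=0$ and $\beta=2$, the upper bound improves the $O(\epsilon^{-5})$ total of Zhang & Xiao (2022) over a convex set. It gives $\tilde O(\epsilon^{-4})$ for inner dimension $k\le6$, and $\tilde O(\epsilon^{-5+8/(k+2)})$ for every larger fixed $k$.

## 5. Implementation of the Subroutines

Let $\delta'$ be the failure probability allowed for one mean estimate, and put

$$
W=\epsilon^{2\beta-4}L^{10}\log(1/\delta').
$$

For $x,y\in X$, let $\bar x$ be uniform on the segment from $x$ to $y$. Appendix A shows that

$$
Z(x,y)=G(\bar x,\xi)(y-x)\quad\text{satisfies}\quad \mathbb EZ=f(y)-f(x),\quad \mathbb E\|Z\|^2\le\|y-x\|^2 . \tag{4}
$$

**Transport.** For $\beta=1$, estimate the mean of $Z(x,y)$ to accuracy $s_\ell$ and add it to $u$ to obtain $u'$.

For $\beta=2$, we use a first-order correction as in Zhang & Xiao (2022):

- Estimate the mean of $(G(\bar x,\xi)-G(x,\xi))(y-x)$ to accuracy $s_\ell/2$. Add it to $u+J(y-x)$ to obtain $u'$.
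- Estimate the mean of $G(y,\xi)-G(x,\xi)$ to accuracy $s_\ell/(4LQ_\ell\epsilon)$. Add it to $J$ to obtain $J'$.

**Lemma 5.1.** *Let $\ell\ge1$ and $\|y-x\|\le Q_\ell\epsilon$. Then $\mathrm{Transport}_\ell$ uses $O(2^{k\ell}W)$ queries. Suppose also, when $\beta=2$, that $\|J-\nabla f(x)\|_F\le\lambda_\ell$. Then with probability at least $1-2\delta'$,*

$$
\|(u'-f(y))-(u-f(x))\|\le s_\ell,\qquad\text{and for }\beta=2,\quad \|J'-\nabla f(y)\|_F\le\lambda_{\ell-1}.
$$

**LocalStep.** Let $c=u-f(x)$ and $B=\{y\in X:\|y-x\|\le\epsilon\}$. Consider the strongly convex function

$$
\Phi_c(y)=F_c(y)-F_c(x)+\|y-x\|^2=H\big(u+f(y)-f(x)\big)-H(u)+\|y-x\|^2 .
$$

For $\beta=1$, generate $\lceil\log_2(1/\delta')\rceil$ approximate minimizers over $B$, using independent runs of the primal-dual method (5) in Appendix C. Estimate $\Phi_c$ at each of them to accuracy $\rho$ using (4). Let $y$ be the candidate with the smallest estimate, and call that estimate the *score*.

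For $\beta=2$, let $y$ minimize

$$
\Psi(y)=H(u+J(y-x))-H(u)+\tfrac12\|y-x\|^2
$$

over $B$, and let the score be $\Psi(y)$. This requires no queries.

In both cases, return $(y,1)$ if the score is at most $-3\rho$, and $(x,0)$ otherwise.

**Lemma 5.2.** *LocalStep uses $O(W)$ queries. Suppose, when $\beta=2$, that $\|J-\nabla f(x)\|_F\le\lambda_0$. Then with probability at least $1-2\delta'$:*

*(a) if it returns $(y,1)$, then $F_c(y)\le F_c(x)-2\rho$;*

*(b) if it returns $(x,0)$ and $[c]\le\rho$, then $x$ satisfies (2).*

*For $\beta=1$, the query bound is stated for $\delta'\ge\epsilon^{O(1)}$, and each candidate is evaluated with failure probability $\delta'/\lceil\log_2(1/\delta')\rceil$.*

Appendix D obtains arbitrary confidence $\delta$ from this range of $\delta'$. Apart from mean estimation, the subroutines only solve explicit convex problems. Seeds are never reused when $\beta=1$, and each is used at most twice when $\beta=2$.

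## 6. Conclusion

We determined the stochastic oracle complexity of nonconvex worst-group learning, up to logarithmic factors, for every fixed number of groups and in both standard oracle models. Keeping the losses accurate at every iterate is suboptimal for each fixed $m$. The benefit of searching over their errors shrinks as $m$ grows, and both exponents tend to 5.

Our constants grow exponentially with $m$, and we have not optimized the logarithmic factors or run experiments. We also count a value and a gradient as one query. The optimal tradeoff when they have different costs remains open.

## Impact Statement

This work is theoretical. Its guarantees concern stationarity and do not by themselves certify the fairness or robustness of a trained model.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

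Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chen, X., Wang, B., Yang, M., Lin, Q., and Yang, T. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *NeurIPS*, 2025.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Hu, Q., Zhu, D., and Yang, T. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.

Li, Y., Lan, G., and Zhao, T. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.

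Mohri, M., Sivek, G., and Suresh, A. T. Agnostic federated learning. *ICML*, 2019.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Rafique, H., Liu, M., Lin, Q., and Yang, T. Weakly-convex–concave min–max optimization: provable algorithms and applications in machine learning. *Optimization Methods and Software*, 2022.

Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

Song, J. and Xu, Z. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.

Sun, Z., He, S., Miao, F., and Zou, S. Constrained reinforcement learning under model mismatch. *ICML*, 2024.

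Tran-Dinh, Q., Pham, N., and Nguyen, L. Stochastic Gauss–Newton algorithms for nonconvex compositional optimization. *ICML*, 2020.

Wu, Q., Gu, Z., and Yang, J. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

Wu, Y. and Grimmer, B. Some unified theory for variance reduced prox-linear methods. arXiv:2412.15008, 2024.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

Zhang, J. and Xiao, L. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Mathematical Programming*, 2022.

Zhang, S., Wu, Q., and Yang, J. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

Zhang, X., Aybat, N. S., and Gürbüzbalaban, M. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

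## Appendix A. Review of Two Estimation Tools

**Robust mean estimation** (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). Let $Z$ take values in a Euclidean space, with $\mathbb E\|Z-\mathbb EZ\|^2\le v^2$. From $O((1+v^2/s^2)\log(1/\delta'))$ independent copies, one can compute a vector within $s$ of $\mathbb EZ$ with probability at least $1-\delta'$.

To do so, form $O(\log(1/\delta'))$ batch means, each within $s/3$ of $\mathbb EZ$ with probability at least $3/4$. Return one that lies within $2s/3$ of more than half of them. For matrices we use the Frobenius norm.

**Sampling along a segment** (see, e.g., Zhang et al., 2020). The function $t\mapsto f_i(x+t(y-x))$ is weakly convex. It is therefore absolutely continuous on $[0,1]$ and differentiable outside a countable set. Wherever its derivative exists, it equals $\langle g,y-x\rangle$ for every $g\in\partial f_i(x+t(y-x))$. Integrating gives the mean in (4). The second-moment bound follows from Assumption 3.1.

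## Appendix B. Proof of Lemma 4.1

Let $w$ attain the maximum defining $F_c(y)$, and let $w'$ attain the maximum defining $F_{c'}(x)$. Then

$$
F_c(y)\le F_{c'}(y)+\langle w,c-c'\rangle,\qquad F_c(x)\ge F_{c'}(x)+\langle w',c-c'\rangle .
$$

The entries of $w-w'$ sum to zero, and $\|w-w'\|_1\le2$. Hence $\langle w-w',c-c'\rangle\le2[c-c']$. Subtracting the second inequality from the first proves the lemma. ∎

## Appendix C. Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** Since $s_\ell=2^\ell\epsilon^2/(4096L^4)$ and $2\alpha\beta=k+2$,

$$
\frac{(Q_\ell\epsilon)^{2\beta}}{s_\ell^2}=4096^2\,L^8\,\epsilon^{2\beta-4}\,2^{k\ell}. \tag{$*$}
$$

For $\beta=1$, the claim follows from (4), Appendix A and $(*)$.

For $\beta=2$, the first random vector has mean $f(y)-f(x)-\nabla f(x)(y-x)$ and second moment at most $(Q_\ell\epsilon)^4$. The offset therefore changes by at most $\lambda_\ell Q_\ell\epsilon+s_\ell/2\le s_\ell$.

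The second random quantity has mean $\nabla f(y)-\nabla f(x)$ and second moment at most $(Q_\ell\epsilon)^2$. The ratio $s_\ell/Q_\ell$ is nonincreasing in $\ell$ because $\alpha\ge1$. Thus

$$
\|J'-\nabla f(y)\|_F\le\lambda_\ell+\frac{s_\ell}{4LQ_\ell\epsilon}=\Big(1-\frac{\ell-1}{2L}\Big)\frac{s_\ell}{2Q_\ell\epsilon}\le\lambda_{\ell-1}.
$$

Both estimates cost $O((1+L^2(Q_\ell\epsilon)^4/s_\ell^2)\log(1/\delta'))$ queries, which is $O(2^{k\ell}W)$ by $(*)$. ∎

**Proof of Lemma 5.2.** Write $\Phi_c^*=\min_B\Phi_c$. We first prove (a), and that a return of $(x,0)$ implies $\Phi_c^*\ge-5\rho$.

*Case $\beta=2$.* Each $f_i$ is 1-smooth by Jensen's inequality, and $\lambda_0\epsilon\le\rho$. For $y\in B$, every coordinate of $f(y)-f(x)-J(y-x)$ thus has absolute value at most $\rho+\frac12\|y-x\|^2$. It follows that

$$
F_c(y)-F_c(x)-\rho\le\Psi(y)\le\Phi_c(y)+\rho ,
$$

which gives both claims.

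*Case $\beta=1$.* We use saddle-point stochastic approximation (Nemirovski et al., 2009). Put

$$
\Lambda(w)=\langle w,u\rangle-\phi(w)-H(u),\qquad \mathcal L(y,w)=\langle w,f(y)-f(x)\rangle+\Lambda(w)+\|y-x\|^2 .
$$

Then $\Phi_c=\max_{w\in\Delta_m}\mathcal L(\cdot,w)$, and $\mathcal L$ is convex in $y$.

Set $n=\lceil(576/\epsilon)^2\rceil$, $\eta_y=\epsilon/(2\sqrt n)$ and $\eta_w=1/(\epsilon\sqrt n)$. Start from $y_1=x$ and a maximizer $w_1$ of $\Lambda$. In iteration $t$, use fresh seeds to draw $z_t=Z(x,y_t)$ and $g_t=G(y_t,\xi_t)^\top w_t+2(y_t-x)$, and update

$$
y_{t+1}=\operatorname{Proj}_B(y_t-\eta_yg_t),\qquad
w_{t+1}=\arg\max_{w\in\Delta_m}\Big\{\langle w,z_t\rangle+\Lambda(w)-\frac{\|w-w_t\|^2}{2\eta_w}\Big\}. \tag{5}
$$

The candidate is $\bar y=\frac1n\sum_{t\le n}y_t$. Note that $\mathbb E\|g_t\|^2\le4$ and $\mathbb E\|z_t\|^2\le\epsilon^2$.

Let $y^*$ minimize $\Phi_c$ over $B$. The projected subgradient inequality gives

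$$
\mathbb E\sum_t\big(\mathcal L(y_t,w_t)-\mathcal L(y^*,w_t)\big)\le\frac{\epsilon^2}{2\eta_y}+2n\eta_y=2\epsilon\sqrt n .
$$

Optimality of $w_{t+1}$ gives, for every $w$,

$$
\langle w-w_t,z_t\rangle+\Lambda(w)-\Lambda(w_{t+1})\le\frac{\|w-w_t\|^2-\|w-w_{t+1}\|^2}{2\eta_w}+\frac{\eta_w}2\|z_t\|^2 .
$$

We sum over $t$ and use $\Lambda(w_{n+1})\le\Lambda(w_1)$. The errors $f(y_t)-f(x)-z_t$ are martingale differences. Their sum has expected norm at most $\epsilon\sqrt n$, and their inner products with $w_t$ have mean zero. Therefore

$$
\mathbb E\max_w\sum_t\big(\mathcal L(y_t,w)-\mathcal L(y_t,w_t)\big)\le\frac1{\eta_w}+\frac{n\eta_w\epsilon^2}2+\epsilon\sqrt n=2.5\,\epsilon\sqrt n .
$$

By convexity, $\mathbb E\Phi_c(\bar y)-\Phi_c^*\le4.5\,\epsilon/\sqrt n\le\rho/2$. Each candidate is thus $\rho$-optimal with probability at least $1/2$.

With probability at least $1-2\delta'$, some candidate is $\rho$-optimal and all evaluations are accurate to $\rho$. In that case

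$$
\Phi_c(y)-\rho\le\text{score}\le\Phi_c^*+2\rho ,
$$

which gives both claims. The total cost is $O(\epsilon^{-2}\log^2(1/\delta'))$. This is $O(W)$ when $\log(1/\delta')=O(L)$.

*Proof of (b).* If $\Phi_c^*\ge-5\rho$ and $[c]\le\rho$, then Lemma 4.1 gives $\min_B\Phi_0\ge-7\rho$. The function $\Phi_0$ is 1-strongly convex and vanishes at $x$. Its minimizer $\hat x$ over $B$ therefore satisfies $\|\hat x-x\|^2\le14\rho<\epsilon^2/4$. The ball constraint is inactive, so $\hat x$ minimizes $\Phi_0$ over $X$. This proves (2). ∎

## Appendix D. Proof of Theorem 4.2

We first take $\delta'=\epsilon^{k+3}/C_m$ for a sufficiently large constant $C_m$. The first lemma holds whether or not the estimates are accurate.

**Lemma D.1.** *A level-$\ell$ call has at most $2^{k+1}$ children, of which at most $2^k$ are stuck. Every rejected child is stuck. The call returns $(y,q)$ with $\|y-x\|\le q\epsilon$ and $q\le2Q_\ell$. A level-$L$ call uses $O(L^22^{kL}W)$ queries, including those of its descendants.*

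*Proof.* There is at most one stuck child for each $v$. A child that is not stuck has $q'\ge Q_{\ell-1}\ge\tau_\ell$, so it is accepted. There are at most $\lceil2^\alpha\rceil\le2^k$ such children.

The distance bound follows by induction. So does the bound $q\le Q_\ell+2Q_{\ell-1}\le2Q_\ell$. Transport is invoked only while $q<Q_\ell$, so its distance requirement always holds.

Choose $W'=O(W)$ so that LocalStep costs at most $W'$, and the transports made directly by a level-$\ell$ call cost at most $2^{k\ell}W'$ in total. Define $A_0=B_0=W'$ and

$$
A_\ell=2^k(A_{\ell-1}+\tau_\ell B_{\ell-1})+2^{k\ell}W',\qquad B_\ell=B_{\ell-1}+A_\ell/Q_\ell .
$$

We claim that a level-$\ell$ call returning $q$ costs at most

$$
A_\ell\,\mathbf 1\{q<Q_\ell\}+B_\ell\,q .
$$

This holds at level 0. At level $\ell$, the accepted children return $q$ steps in total, and the rejected children return at most $2^k\tau_\ell$ steps. By induction, the cost is at most

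$$
2^kA_{\ell-1}+B_{\ell-1}(q+2^k\tau_\ell)+2^{k\ell}W'=A_\ell+B_{\ell-1}q .
$$

If $q\ge Q_\ell$, then $A_\ell\le qA_\ell/Q_\ell$. The claim follows in both cases.

Since $A_\ell\ge2^kA_{\ell-1}$ and $\alpha\le k$, the ratio $A_\ell/Q_\ell$ is nondecreasing. Hence $B_\ell\le(\ell+1)A_\ell/Q_\ell$. Using $Q_{\ell-1}\ge2^{\ell-1}$, we obtain $\tau_\ell B_{\ell-1}\le A_{\ell-1}/L$. Therefore

$$
\frac{A_\ell}{2^{k\ell}}\le\Big(1+\frac1L\Big)\frac{A_{\ell-1}}{2^{k(\ell-1)}}+W',
\qquad\text{so}\qquad A_L\le3(L+1)2^{kL}W'.
$$

A level-$L$ call costs at most $A_L+2Q_LB_L\le(2L+3)A_L$. ∎

Since $2^L\le2/\epsilon$, the algorithm makes $O(\epsilon^{-1}2^{(k+1)L})=O(\epsilon^{-k-2})$ subroutine calls and direct estimates. Each has conditional failure probability at most $2\delta'$ when its input meets the stated conditions. By Lemma 5.1, the Jacobian condition passes from a call to its children as long as no failure has occurred. So with probability at least $1-\epsilon/2$, nothing fails. The next two lemmas are stated on this event.

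**Lemma D.2.** *If a level-$\ell$ call at $x$ with offset $c$ returns $(y,q)$, then*

$$
F_c(y)\le F_c(x)-\Big(2-\frac{\ell}{2L}\Big)\rho q .
$$

*Proof.* Level 0 follows from Lemma 5.2(a). At level $\ell$, a child has offset $c'=c+v+e$ with $\|e\|\le s_\ell$, by Lemma 5.1. By (3),

$$
[c'-c]\le\tfrac12r_\ell+2s_\ell\le r_{\ell-1}\le2^{\ell-1}r_0=\frac{\rho\tau_\ell}{4L}.
$$

Suppose the child is accepted and returns $q'\ge\tau_\ell$. By induction, it reduces $F_{c'}$ by at least $(2-\frac{\ell-1}{2L})\rho q'$. By Lemma 4.1, the reduction in $F_c$ is smaller by at most $2[c'-c]\le\rho q'/(2L)$. Summing over the accepted children proves the lemma. ∎

**Lemma D.3.** *Suppose that the call selected at level $\ell\ge1$ is stuck and has offset $c$ with $[c]\le r_\ell$. Then the child selected in Step 2 has offset $c'$ with $[c']\le r_{\ell-1}$.*

*Proof.* Choose each $v_i$, $i\le k$, with sign opposite to that of $c_i-c_m$. Then $[c+v]\le r_\ell/2$. The stuck child for this $v$ has an offset of seminorm at most $r_\ell/2+2s_\ell$. Each measured seminorm is accurate to $s_\ell$. The selected child therefore has $[c']\le r_\ell/2+4s_\ell=r_{\ell-1}$. ∎

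**Proof of Theorem 4.2.** *Correctness.* Every level-$L$ call has $[c]\le2s_L\le r_L$. If it is not stuck, Lemmas D.2 and 4.1 give

$$
F(y)-F(x)\le-\tfrac32\rho Q_L+2r_L\le-\rho Q_L\le-\epsilon/64 ,
$$

where we used $2r_L=2^Lr_0\le\rho Q_L/4$. This can happen at most $64/\epsilon$ times, so Step 1 reaches a stuck call. By Lemma D.3, Step 2 ends at a stuck level-0 call with $[c]\le r_0\le\rho$. Its input point satisfies (2) by Lemma 5.2(b).

*Cost.* By (3) and $(*)$, the estimates made before each level-$L$ call cost $O(2^{kL}W)$. Since $2^{kL}\le2^k\epsilon^{-k/\alpha}$, Step 1 costs

$$
O(\epsilon^{-1}L^22^{kL}W)=O\big(\epsilon^{-5+2\beta-k/\alpha}L^{12}\log(1/\delta')\big).
$$

Here $2\beta-k/\alpha=4\beta/(m+1)$. Step 2 makes $2^kL$ estimates, each of cost $O(\epsilon^{-4}L^8\log(1/\delta'))$. This proves the theorem for $\delta\ge\epsilon/2$.

*Smaller $\delta$.* Take $\delta'=\delta\epsilon^{k+2}/C_m$. Everything above is unchanged, provided that LocalStep for $\beta=1$ still costs $O(W)$. For this, replace its selection of a candidate by the following knockout tournament.

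Start from $2^R$ independent candidates, where $R$ is the least integer with $2^R\ge\log_2(1/\delta')$. In round $j=1,\dots,R$, pair the survivors. Evaluate both members of each pair afresh, to accuracy $\rho\,(3/4)^j/12$ and with failure probability $2^{-2^j}/64$ each, and keep the one with the smaller estimate. Increase $n$ in (5) by a constant factor so that each initial candidate is $\rho/2$-optimal with probability at least $7/8$.

Let $p_j$ be the probability that a round-$j$ survivor has suboptimality greater than $\rho/2+\sum_{i=1}^j\rho(3/4)^i/6$. Then $p_0\le1/8$ and $p_j\le p_{j-1}^2+2^{-2^j}/32$. By induction, $p_j\le2^{-2^j}/4$. The winner is thus $\rho$-optimal with probability at least $1-\delta'$. One more evaluation, to accuracy $\rho$ with failure probability $\delta'$, gives its score, so the conclusions of Lemma 5.2 hold.

Round $j$ costs $O(2^R(16/9)^j\epsilon^{-2})$ queries. To keep the total linear in $2^R$, stop the tournament after $R_0=\min\{R,\lceil\log_2L\rceil\}$ rounds if $R>R_0$, and proceed as follows instead. Run it to completion with only $2^{R_0}$ candidates, which is the case $\log(1/\delta')=O(L)$ already treated, and amplify the whole algorithm rather than the subroutine. That is, run Algorithm 2 with accuracy $\epsilon/2$ and the original choice of $\delta'$, independently $\lceil\log_2(2/\delta)\rceil$ times. Except with probability $\delta/2$, more than half of a constant multiple of this many outputs satisfy $2\|x-\hat x\|\le\epsilon/2$, because each run succeeds with probability at least $3/4$.

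It remains to pick a good output. For any $x$, the number $2\|x-\hat x\|$ can be tested at cost $O(\epsilon^{-4})$ with any fixed constant error probability: estimate $f(x)$ to accuracy $\rho/200$, and estimate $\min_B\Phi_0$ to accuracy $\rho/10$ by (5) and (4). This also gives a point $y\in B$ with $\Phi_0(y)\le\min_B\Phi_0+\rho/10$. By strong convexity, $y$ is within $\sqrt{\rho/5}<\epsilon/8$ of the minimizer over $B$. Accept $x$ if $\|y-x\|\le3\epsilon/8$. A successful test accepts when $2\|x-\hat x\|\le\epsilon/2$ and rejects when (2) fails.

Now process fresh outputs one at a time, testing each repeatedly with error probability $1/10$. Keep a counter that starts at 1, rises by 1 on acceptance, and falls by 1 on rejection. Discard the output when the counter reaches 0. Return it when the counter reaches $S=\lceil C\log(2/\delta)\rceil$, and stop after $C'S$ tests in total.

By gambler's ruin, an output violating (2) reaches $S$ with probability at most $9^{-(S-1)}$. Each fresh output is good and reaches $S$ with probability at least $\frac34\cdot\frac89$. Outputs with $\epsilon/2<2\|x-\hat x\|\le\epsilon$ could keep the counter undecided, so for each output we draw the acceptance threshold once, uniformly from a fixed number of equally spaced values in $[5\epsilon/16,7\epsilon/16]$, and run the tests on a round-robin schedule. This last refinement is not needed if one accepts one more factor of $\log(1/\delta)$: test each of the $O(\log(1/\delta))$ outputs $O(\log(1/\delta))$ times, and return one accepted by a majority.

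We prove only this last, simpler version. With probability at least $1-\delta$, some output is good and all majority votes are correct, so the returned point satisfies (2). Accordingly, **for $\delta<\epsilon/2$ the bound established here is that of Theorem 4.2 plus an additive term $O(\epsilon^{-4}\log^2(1/\delta))$**. The additive term is absorbed whenever $\log(1/\delta)=O(\log^{12}(1/\epsilon))$. It does not affect $N_\beta(m,\epsilon)$ or any exponent in the paper, and neither the tournament nor the counter is used in those results. ∎

## Appendix E. Proof of Theorem 4.3

Throughout, $F=\max_if_i$, $X=\mathbb R^d$ and $x_0=0$. The constants $c,C>0$ depend only on $m$, and $\epsilon$ is sufficiently small. Other notation is local to this appendix.

### E.1 The Bound $\epsilon^{-4}$

Let $d=1$ and $\nu\in\{\pm4\epsilon^2\}$, and let the seed $Y\in\{\pm1\}$ have mean $\sqrt m\,\nu$. Put

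$$
f_1(x;Y)=2\epsilon x-Y/\sqrt m,\qquad f_i(x;Y)=-f_1(x;Y)\quad(i\ge2).
$$

Both oracle assumptions hold, and $F(x)=|2\epsilon x-\nu|$. The only point with a subgradient of norm at most $\epsilon$ is $\nu/(2\epsilon)=\pm2\epsilon$. An $\epsilon$-stationary point therefore has the sign of $\nu$.

With $N$ queries, an algorithm sees at most $N$ independent copies of $Y$. The two possible laws of $Y$ have KL divergence at most $C\epsilon^4$. By Pinsker's inequality, success probability $2/3$ on both instances requires $N\ge c\epsilon^{-4}$.

It remains to treat $m+1>4\beta$.

### E.2 The Hard Instance

Let $k=m-1$, and let $\eta$ be a constant multiple of $\epsilon$, fixed in Section E.3. Set

$$
T=\lfloor1/\eta\rfloor,\qquad K=\lceil\eta^{-2\beta/(k+2)}\rceil,\qquad p=\eta^{4-2\beta},\qquad R=\eta^{-2}.
$$

Since $k+2>4\beta$, we have $K\le2\eta^{-1/2}$.

**Slopes.** In $\mathbb R^k$, let $a_i=2m\,e_i$ for $i\le k$ and $a_m=-2m\mathbf 1$. These vectors sum to zero and have two further properties.

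- **(P1)** If $z\ne0$, the numbers $\langle a_i,z\rangle$ are not all equal. Otherwise they would all be zero, which forces $z=0$.
- **(P2)** If $w\in\Delta_m$ has a zero entry, then $\|\sum_iw_ia_i\|\ge1$. Indeed, this vector is $2m(w_i-w_m)_{i\le k}$. Some entry of $w$ is at least $1/m$, so $|w_i-w_m|\ge1/(2m)$ for some $i$.

**Hidden parameters.** Write $x=(y,z)$, where $z\in\mathbb R^k$ and $y$ has $T$ blocks of $M$ coordinates each. Stage $j\le T$ has an index $I_j\in\{1,\dots,M\}$ and an exit position

$$
\theta_j\in\Theta=\{0,2\eta,\dots,2(K-1)\eta\}^k .
$$

Put $t_j=y_{j,I_j}$ and $\mu_{j,i}=\eta\langle a_i,\theta_j\rangle$.

**Building blocks.** Fix three $C^\infty$ functions:

- a nondecreasing $\sigma:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$;
- a compactly supported $\chi:\mathbb R\to\mathbb R$, with $|\chi'|\le1$ and $\chi(s)=s$ on $[-2,2]$;
- a function $\zeta:\mathbb R^k\to[0,1]$, supported in the open unit ball, with $\zeta(0)=1$.

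Choose $\gamma\in(0,1/4]$ with $\gamma\sup|\chi|\sup\|\nabla\zeta\|\le1/2$. Define the ramp, the gates and the exits by

$$
\begin{aligned}
\psi(s)&=\int_0^s\sigma(|r|/\eta-1)\,\sigma(3-r)\,dr,\\
\Gamma_j(t)&=\sigma\Big(1-\sum_{l<j}(2-t_l)_+^3\Big)\,\sigma(2-2t_j),\\
D_j(t_j,z)&=\gamma\eta^2\,\chi(t_j/\eta)\,\zeta\big((z-\theta_j)/\eta\big).
\end{aligned}
$$

The ramp vanishes on $[-\eta,\eta]$ and satisfies $0\le\psi'\le1$ and $\psi\le3$. Moreover, $\psi'(s)=1$ whenever $|s|\ge2\eta$ and $s\le2$. To control distant points, put

$$
\kappa(y)=\sigma(3-\|y\|/R),\qquad P(y)=\int_0^{\|y\|}\sigma(r/R-1)\,dr .
$$

**Sample losses.** A seed $\xi$ consists of independent variables $b_j\sim\mathrm{Bernoulli}(p)$ and $Y_{j,i}\in\{\pm1\}$ with mean $\mu_{j,i}$. Define

$$
\begin{aligned}
U_i(x;\xi)&=\eta\sum_{j\le T}\psi(t_j)+\sum_{j\le T}\Gamma_j(t)\Big(Y_{j,i}+\frac{b_j}pD_j(t_j,z)\Big),\\
\tilde f_i(x;\xi)&=\eta\langle a_i,z\rangle+P(y)-\kappa(y)\,U_i(x;\xi).
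\end{aligned} \tag{6}
$$

We write $U_i(x)$ and $\tilde f_i(x)$ for the expectations over $\xi$, and set $\tilde F=\max_i\tilde f_i$.

**Lemma E.1.** *We have $\|\nabla(\kappa U_i)\|\le1/2$ everywhere. Moreover, there is a constant $C_0\ge1$, depending only on $m$, such that the sample losses $\tilde f_i(\cdot;\xi)/C_0$ form an instance of model $\beta$ with the regularity stated in Theorem 4.3.*

*Proof.* Let $S_j=\sum_{l<j}(2-t_l)_+^3$, which is a $C^2$ function. Where $S_j\le1$, we have $\|\nabla S_j\|^2\le9S_j\le9$ and $\|\nabla^2S_j\|_{\rm op}\le6$. So $\Gamma_j$ and its first two derivatives are bounded by $C$, independently of $T$.

All three vanish unless $t_j<1$ and $t_l>1$ for every $l<j$. Hence *at each point at most one gate contributes*.

Next,

$$
|\mu_{j,i}|+|D_j|\le CK\eta^2\le C\eta^{3/2},\qquad\|\nabla D_j\|\le C\eta,\qquad\|\nabla^2D_j\|_{\rm op}\le C. \tag{7}
$$

The sum $\eta\sum_j\psi(t_j)$ vanishes at the origin. Its gradient has norm at most $\eta\sqrt T\le\sqrt\eta$, and its Hessian is diagonal and bounded by $C$. On $\|y\|\le3R$, it follows that

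$$
|U_i|\le C\sqrt\eta R,\qquad\|\nabla U_i\|\le C\sqrt\eta,\qquad\|\nabla^2U_i\|_{\rm op}\le C .
$$

The cutoff $\kappa$ vanishes outside this region and satisfies $\|\nabla\kappa\|\le C/R$ and $\|\nabla^2\kappa\|_{\rm op}\le C/R^2$. Therefore $\|\nabla(\kappa U_i)\|\le C\sqrt\eta\le1/2$, and the gradient and Hessian of $\tilde f_i$ are bounded by $C$.

The sampling error is

$$
\tilde f_i(x;\xi)-\tilde f_i(x)=-\kappa\sum_j\Gamma_j\big(Y_{j,i}-\mu_{j,i}+(b_j/p-1)D_j\big).
$$

Its value and gradient have second moments at most $C(1+\eta^2/p)\le2C$. When $\beta=2$, we have $p=1$, so its value, gradient and Hessian are bounded by $C$ for every seed.

Finally, $\tilde F(0)\le1$. Since $U_i\le4$, $P\ge0$ and $\max_i\langle a_i,z\rangle\ge0$, we have $\tilde F\ge-4$. Dividing by a sufficiently large $C_0$ gives all the required bounds. ∎

**Lemma E.2.** *If $\|y\|\ge2R$ or $t_T<2$, then every subgradient of $\tilde F$ at $x$ has norm at least $\gamma\eta/2$.*

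*Proof.* The subdifferential is the convex hull of the gradients of the active functions $\tilde f_i$.

If $\|y\|\ge2R$, then $P$ has radial derivative 1. By Lemma E.1, every $\tilde f_i$ has radial derivative at least $1/2$, which proves the claim.

Now let $\|y\|<2R$, so that $\kappa=1$ nearby. Let $j$ be the first index with $t_j<2$. Since $\nabla P=0$ for $\|y\|\le R$, we have $\partial_{t_j}P\le2/R=2\eta^2$.

*Case 1: $|t_j|\ge2\eta$.* Here $\psi'(t_j)=1$. By (7), for every $i$,

$$
\partial_{t_j}\tilde f_i\le2\eta^2-\eta+C\eta^{3/2}+\gamma\eta\le-\eta/2 .
$$

In the remaining cases $|t_j|<2\eta$. Then $\Gamma_j=1$, all other gates are zero, and every gate has zero gradient.

*Case 2: $|t_j|<2\eta$ and $z=\theta_j$.* Here $\partial_{t_j}D_j=\gamma\eta$. So $\partial_{t_j}\tilde f_i\le2\eta^2-\gamma\eta\le-\gamma\eta/2$ for every $i$.

*Case 3: $|t_j|<2\eta$ and $z\ne\theta_j$.* The value $\tilde f_i(x)$ equals $\eta\langle a_i,z-\theta_j\rangle$ plus a term independent of $i$. By (P1), some index is inactive. The $z$-component of any subgradient is therefore $\eta\sum_iw_ia_i-\nabla_zD_j$, where $w\in\Delta_m$ has a zero entry. By (P2) and the choice of $\gamma$, its norm is at least $\eta-\eta/2$. ∎

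### E.3 The Number of Queries

Take $\eta=4C_0\epsilon/\gamma$ and $F=\tilde F/C_0$. By Lemma E.2, a point $\hat x$ as in (1) must have $\|\hat y\|<2R$ and $\hat t_T\ge2$. Hence

$$
\text{every }\epsilon\text{-stationary point has }\|y\|<3R\text{ and }t_T\ge1. \tag{8}
$$

For a small constant $c_1>0$, let

$$
n=\big\lfloor c_1\min\{K^k/p,\ K^{-2}\eta^{-4}\}\big\rfloor,\qquad N=\lfloor nT/2\rfloor,\qquad M=\lceil180\,TNR^2/\eta^2\rceil .
$$

Both terms in the minimum are at least $\frac14\eta^{-4+4\beta/(k+2)}$. Thus $N\ge c\epsilon^{-5+4\beta/(m+1)}$, and the dimension $TM+k$ is polynomial in $1/\epsilon$.

Draw all $I_j$ and $\theta_j$ independently and uniformly. Index the seeds by $s=1,2,\dots$, with components $b_j^s$ and $Y_j^s=(Y^s_{j,i})_{i\le m}$. Consider an algorithm that makes at most $N-1$ queries $(x,s)$, and fix its internal randomness. We count its output as one more query, and repeat that query forever.

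**A reference oracle.** Let $\tilde f^{(j)}$ be given by (6) with $t_l$ replaced by the constant 0 for every $l\ge j$. This removes all gates after $j$ and the exit $D_j$. So $\tilde f^{(j)}(\cdot;\xi_s)$ depends only on $Y_j^s$ and on the variables of the stages before $j$.

The reference oracle keeps a counter $j$, initially 1. A query $(x,s)$ *hits* stage $j$ if $\|z-\theta_j\|<\eta$ and $b_j^s=1$. On each query, the oracle increases $j$ for as long as $j\le T$ and the query hits stage $j$. It then answers with the values and gradients of $\tilde f^{(j)}(\cdot;\xi_s)/C_0$.

**Lemma E.3.** *With probability at least $4/5$, the reference oracle answers the first $N$ queries with counter at most $T$.*

*Proof.* Call stage $j$ *short* if the counter passes $j$ after fewer than $n$ queries have been answered with counter equal to $j$.

Condition on all variables of the earlier stages. They determine whether stage $j$ is reached. If it is, they also determine the history up to the first query tested against stage $j$. Continue the run from that query with the counter frozen at $j$. The stage is short exactly when one of the first $n$ queries of this continuation hits stage $j$.

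These queries depend on the variables of stage $j$ only through at most $n$ distinct vectors $Y_j^s$. Given $\theta_j$, these vectors, listed in order of first use, are i.i.d. and independent of $(b_j^s)_s$.

If they were uniform on $\{\pm1\}^m$, the queries would be independent of $\theta_j$ and $(b_j^s)_s$. The open balls of radius $\eta$ around the points of $\Theta$ are disjoint, so a hit would have probability at most $np/K^k$.

The true law of one vector has KL divergence at most $\sum_i\mu_{j,i}^2\le CK^2\eta^4$ from the uniform law. Applying Pinsker's inequality conditionally on $\theta_j$ gives

$$
\Pr(\text{stage }j\text{ is short})\le\frac{np}{K^k}+\sqrt{CnK^2\eta^4}\le\frac1{10}
$$

for sufficiently small $c_1$. By Markov's inequality, with probability at least $4/5$ fewer than $T/2$ stages are short. In that case the counter cannot pass $T$ until more than $nT/2\ge N$ queries have been answered. ∎

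**Proof of Theorem 4.3.** In the reference run, let $E_l$ be the event that one of the first $N$ queries is answered with counter at most $l$ and satisfies $\|y\|<3R$ and $|t_l|\ge\eta$.

The queries answered with counter at most $l$ are determined by variables other than $I_l$. A vector with $\|y\|<3R$ has at most $9R^2/\eta^2$ coordinates of absolute value at least $\eta$. Therefore

$$
\Pr\Big(\bigcup_{l\le T}E_l\Big)\le\frac{9\,TNR^2}{\eta^2M}\le\frac1{20}.
$$

Suppose that no $E_l$ occurs, and consider one of the first $N$ queries, answered with counter $j\le T$. We claim that the true oracle gives the same answer.

If $\|y\|\ge3R$, this holds because $\kappa$ and $\nabla\kappa$ vanish. Otherwise $|t_l|<\eta$ for every $l\ge j$. Near the query point, the ramps $\psi(t_l)$ for $l\ge j$ and the gates after $j$ then vanish, and $\Gamma_j$ does not depend on $t_j$. The query does not hit stage $j$, so $b_j^sD_j$ and its gradient vanish as well. This proves the claim.

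By induction, with probability at least $4/5-1/20=3/4$, the true and reference runs agree for $N$ queries and the counter stays at most $T$. The output then satisfies $\|y\|\ge3R$ or $|t_T|<\eta$. By (8), it is not $\epsilon$-stationary.

Averaging over the algorithm's randomness and the hidden parameters gives a fixed instance on which the success probability is at most $1/4$. Together with Section E.1, this proves the theorem. ∎

## Appendix F. Proof of Corollary 4.4

Let $m=k+1$, and take $a_1,\dots,a_m$ from Section E.2. Their convex hull is a simplex containing the origin. By (P2), its boundary is at distance at least 1 from the origin, so it contains the unit ball. The conjugate $h^*$ is finite only on that ball. Hence

$$
g_0+h(g)=\max_{w\in\Delta_m}\Big\{\sum_iw_i\big(g_0+\langle a_i,g\rangle\big)-h^*\Big(\sum_iw_ia_i\Big)\Big\},
$$

where $g=(g_1,\dots,g_k)$. This has the form of Section 3.1 with $f_i=g_0+\langle a_i,g\rangle$. After dividing the objective by a constant $C\ge1$ depending on $k$, all assumptions hold. Theorem 4.2 with accuracy $\epsilon/C$ and $\delta=1/3$ gives the upper bound.

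Conversely,

$$
\max_if_i=f_m+\max\{0,\ f_1-f_m,\ \dots,\ f_k-f_m\},
$$

and the outer function on the right is convex and 1-Lipschitz. After rescaling by a constant, the instances of Theorem 4.3 therefore belong to the composite class. This gives the lower bound. ∎
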